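# INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODELS WITH FINITE-VALUED COVARIATES: EXPONENTIALLY THIN IDENTIFIED SETS AND ROOT-N INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study the mixed proportional hazard model when durations are grouped into $M$ equal intervals and the covariates take finitely many values, spanning at least two dimensions. The baseline hazard and the heterogeneity distribution are nonparametric. I assume that the baseline hazard and the length of the coefficient vector are bounded away from zero and infinity, and that the heterogeneity has mean one and bounded variance. The identified set of the relative coefficients then shrinks exponentially in $M$. For almost all coefficient vectors I bound the exponent explicitly from both sides (if the variance bound is slack), and show that the integrated baseline hazard is also determined with exponential accuracy, away from time zero and up to a power transformation. With $N$ observations the minimax risk for the relative coefficients is of order $N^{-1/2}+e^{-\Theta(M)}$. Thus order $\ln N$ intervals are necessary and sufficient for root-$N$ estimation. An asymptotically normal estimator of the coefficient ratios is constructed.

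## 1 INTRODUCTION

In the mixed proportional hazard (MPH) model of Lancaster (1979), every survival probability is a value of one Laplace transform, that of the unobserved heterogeneity. If durations are recorded in intervals and the covariates are discrete, the data reveal only finitely many of these values, at unknown arguments. The subject of this paper is how much can be learned from them.

The classical identification results need a continuum somewhere. Elbers and Ridder (1982), Heckman and Singer (1984) and Abbring and Ridder (2015) use exactly observed durations. For the interval-censored MPH (ICMPH) model, Ridder (1990) and Bierens (2008) use a continuous covariate with large support, and Brinch (2011) weakens this to support on an open set. The same holds for estimation. Horowitz (1999) and Ridder and Woutersen (2003) use exact durations, and the root-$N$ rank estimator of Hausman and Woutersen (2014) for grouped durations uses continuous variation in time-varying regressors.

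Bierens (2008, Section 9) observes that applications often offer neither continuum. He shows that identification then fails, and that in his semi-nonparametric model every parameter vector that ranks the survival probabilities correctly fits the data. He also leaves asymptotic normality open. His model, however, allows an arbitrary monotone link, whereas the link of an MPH model is analytic. I will show that this changes the answer.

Let there be $M$ equal intervals and $N$ observations, and let the covariates have a fixed finite support spanning at least two dimensions. Let the baseline hazard and the length of the coefficient vector be bounded away from zero and infinity, and let the heterogeneity have mean one and bounded variance. The main results are the following.

1. Any MPH structure with coefficients in the same range that reproduces the survival probabilities within $\delta$ has the true relative coefficients, up to an error $C(\delta+e^{-cM})$.
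2. The exponential rate cannot be improved. For almost all coefficient vectors, and a slack variance bound, the exponent lies between two explicit constants that do not depend on the heterogeneity distribution.
3. For almost all coefficient vectors, the integrated baseline hazard at interval endpoints away from zero is determined with exponential accuracy, up to the power transformation of Ridder (1990).
4. The relative coefficients are estimable at the root-$N$ rate if and only if $M$ is at least of order $\ln N$. If $M\ge C_0\ln N$, ratios of coefficients with a nonzero denominator have an asymptotically normal estimator.

To my knowledge these are the first rates of identification or estimation for the ICMPH model with finite-valued covariates. The nearest analogues are in nonlinear panel data models. There Honoré and Tamer (2006) computed very small identified sets, and Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtained bounds on average effects that shrink exponentially with the length of the panel. Here each individual supplies a single spell, and the observation period is fixed.

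Section 2 sets out the model. Sections 3 to 6 establish the four results in turn, and Section 7 concludes. The central argument is given in Section 3, and the more technical proofs are collected in the Appendix.

## 2 THE MODEL

### 2.1 Grouped Durations and Discrete Covariates

For a distribution $G$ on $[0,\infty)$ define the link function
$$F_G(y)=\int \exp(-ve^y)\,dG(v).$$
It is analytic and bounded by 1 on the strip $S=\{y\in\mathbb C:|\operatorname{Im}y|<\pi/2\}$, and $0\le -F_G'\le1$ on $\mathbb R$. The MPH model for a duration $T$ with covariates $X$ is
$$P[T>t\mid X]=F_0\big(\ln\Lambda_0(t)+\beta_0'X\big),\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds,$$
where $F_0=F_{G_0}$ and $G_0$ is the heterogeneity distribution. The observation period is $[0,1]$. We observe $X$ and the indicators of $T>b_m$, where $b_m=m/M$ for $m=1,\dots,M$.

**Assumption 1.** $X$ takes the values in $\mathcal X=\{x_0,\dots,x_K\}\subset\mathbb R^k$, $k\ge2$, with probabilities $\pi_\ell>0$. Moreover, $x_0=0$ and $x_1,\dots,x_k$ are linearly independent.

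Two dummy variables suffice. Fix constants $A,B,R>1$, and let $\mathcal G$ be the set of distributions on $[0,\infty)$ with mean 1 and second moment at most $B$.

**Assumption 2.** $1/R\le\|\beta_0\|\le R$, $\;1/A\le\lambda_0\le A$ on $[0,1]$, and $G_0\in\mathcal G$.

No smoothness of $\lambda_0$ is required. Put $\alpha_m=\ln\Lambda_0(b_m)$, $z_\ell=\beta_0'x_\ell$ and $Z=R\max_\ell\|x_\ell\|$. The data identify
$$p^0_{m,\ell}=P[T>b_m\mid X=x_\ell]=F_0(\alpha_m+z_\ell).$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $A,B,R$ and the distribution of $X$. For example, $\max_\ell|z_\ell|\ge c$. Jensen's inequality for the probability measure $v\,dG_0(v)$ gives the lower bound in
$$\exp(y-Be^y)\le-F_0'(y)\le e^y. \tag{1}$$
With $p^0_{0,\ell}=1$, the upper bound implies
$$p^0_{m-1,\ell}-p^0_{m,\ell}\le C/M. \tag{2}$$

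### 2.2 Admissible Structures

A *candidate* is a triple $(\beta,a,G)$ with $1/R\le\|\beta\|\le R$, real numbers $a_1\le\dots\le a_M$, and an arbitrary distribution $G$ on $[0,\infty)$. Write $F=F_G$ and $\zeta_\ell=\beta'x_\ell$. The candidate is *$\delta$-admissible* if
$$|F(a_m+\zeta_\ell)-p^0_{m,\ell}|\le\delta\quad\text{for all }m,\ell,$$
and *admissible* if this holds with $\delta=0$. Throughout,
$$\varepsilon=\delta+e^{-cM}$$
for a sufficiently small $c$.

If $L(s)$ is a Laplace transform, so is $L(s^\chi)$ for $0<\chi<1$. Hence $(\beta_0/\chi,\alpha/\chi)$ fits the data as well as $(\beta_0,\alpha)$ does. See Hougaard (1986) and Ridder (1990). I will therefore begin with the relative coefficients, that is, with the direction $\bar\beta=\beta/\|\beta\|$.

## 3 IDENTIFICATION OF THE RELATIVE COEFFICIENTS

### 3.1 A Sampling Inequality

**LEMMA 1.** *Let $f$ be analytic, with $|f|\le1$, on the disc of radius $2r$ around a real point $y$. Let $h\le r/22$, and suppose that every point of $[y-r,y+r]$ is within $h$ of a real point at which $|f|\le\delta$. Then $|f(y)|\le\max\{2\delta,e^{-r/(22h)}\}$.*

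*Proof:* Appendix.

The proof localizes Bernstein's classical argument for functions of exponential type. Stability and exponential accuracy cannot both hold up to the ends of an equispaced grid (Platte, Trefethen and Kuijlaars, 2011; see also Adcock and Shadrin, 2023). Only interior points will be needed here.

### 3.2 Comparing a Candidate with the Truth

Given a candidate, define
$$\varphi=F_0^{-1}\circ F,\qquad D_\ell(y)=\varphi(y+\zeta_\ell)-\varphi(y)-z_\ell .$$
If the candidate is admissible then $\varphi(a_m+\zeta_\ell)=\alpha_m+z_\ell$, so that $D_\ell(a_m)=0$ for every $m$. The unknown baseline hazard has dropped out, and what remains is an analytic function with $M$ zeros. The next lemma makes this quantitative.

**LEMMA 2.** *Let Assumptions 1–2 hold and fix $W,\eta>0$, on which the constants may depend. For every $\delta$-admissible candidate with $\delta+1/M\le c$ the following hold.*

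*(a) On $[a_M-W-Z,\;a_M+\max_\ell\zeta_\ell]$ the function $\varphi$ is defined and $c\le\varphi'\le C$. It extends analytically to the complex $c$-neighborhood of this interval, where $|\varphi|\le C$.*

*(b) Every point of $[a_M-W,a_M]$ is within $h=C(\delta+1/M)$ of some $a_m$ at or to the right of it. For $a_m$ in this interval, $|\varphi(a_m+\zeta_\ell)-\alpha_m-z_\ell|\le C\delta$.*

*(c) $|D_\ell|\le C\varepsilon$ on $[a_M-W+\eta,\;a_M-\eta]$.*

*Proof:* Appendix.

It remains to eliminate $\varphi$. If $\Phi'=\varphi$, then
$$\int_t^{t+\zeta_j}[\varphi(y+\zeta_\ell)-\varphi(y)]\,dy=\Phi(t+\zeta_j+\zeta_\ell)-\Phi(t+\zeta_j)-\Phi(t+\zeta_\ell)+\Phi(t),$$
which is symmetric in $j$ and $\ell$. Therefore
$$\int_t^{t+\zeta_j}D_\ell(y)\,dy-\int_t^{t+\zeta_\ell}D_j(y)\,dy=\zeta_\ell z_j-\zeta_jz_\ell . \tag{3}$$
This is a quantitative form of the classical fact that a monotone change of variables preserves the rotation number of two commuting translations.

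Apply Lemma 2 with $W=2Z+2$ and $\eta=1$, and take $t=a_M-Z-1$. Then (3) gives $|\zeta_\ell z_j-\zeta_jz_\ell|\le C\varepsilon$. Let $j$ maximize $|z_j|$. Since $|D_j(t)|\le C\varepsilon$, the mean value theorem gives $\varphi'(y)\zeta_j=z_j+O(\varepsilon)$ for some $y$. For small $\varepsilon$ it follows that
$$\sigma=z_j/\zeta_j\in[c,C],\qquad|\zeta_j|\ge c,\qquad \max_\ell|\sigma\zeta_\ell-z_\ell|\le C\varepsilon. \tag{4}$$
The $x_\ell$ span $\mathbb R^k$, so this proves the following result when $\delta+1/M$ is small. Otherwise the result is trivial, with $\sigma=1$.

**THEOREM 1.** *Under Assumptions 1–2, for every $M\ge1$ and every $\delta$-admissible candidate there is a $\sigma\in[c,C]$ with $\|\sigma\beta-\beta_0\|\le C\varepsilon$. In particular,*
$$\|\bar\beta-\bar\beta_0\|\le C\big(\delta+e^{-cM}\big).$$

### 3.3 Comparison with Bounds Based on Rankings

Fix $\Lambda_0$. For Lebesgue-almost all $\beta_0$,
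$$\min_{(m,\ell)\ne(m',\ell')}|\alpha_m+z_\ell-\alpha_{m'}-z_{\ell'}|\ge M^{-4}\quad\text{for all large }M. \tag{5}$$
Indeed, for $\ell=\ell'$ the differences exceed $c/M$. The other $O(M^2)$ inequalities each fail on a set of $\beta_0$ of measure $O(M^{-4})$, and the Borel–Cantelli lemma applies. Thus the set of $\beta$ that preserve the ranking of the probabilities contains a ball of radius $cM^{-4}$. Theorem 1 excludes all but an exponentially thin part of that ball.

The upper bound on $\|\beta\|$ is essential for this. Let the $p^0_{m,\ell}$ be distinct, and let $(\beta,a)$ rank them correctly. List the points $a_m+\zeta_\ell$ as $y_1<\dots<y_n$, and the corresponding probabilities as $p_1>\dots>p_n$. Choose $t_0<y_1<t_1<\dots<y_n<t_n$, and let $G$ put mass $w_i$ at $e^{-st_i}$. The conditions for $(s\beta,sa,G)$ to fit exactly are linear in $w$. As $s\to\infty$ they converge to the nonsingular system $\sum_{i\ge j}w_i=p_j$, $j=0,\dots,n$, with $p_0=1$, whose solution is positive. So every correctly ranking direction fits at a sufficiently large scale. The ranking conditions of Bierens (2008) describe the identified set of the MPH model at infinity.

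## 4 THE SIZE OF THE IDENTIFIED SET

From now on $G\in\mathcal G$ will sometimes be imposed on the candidates too. The argument of Elbers and Ridder (1982) then yields the following.

**LEMMA 3.** *Under Assumption 1, consider a sequence of true structures satisfying Assumption 2 and of $\delta$-admissible candidates with $G\in\mathcal G$, along which $\delta\to0$ and $M\to\infty$. Then $\beta-\beta_0\to0$, $a_M-\alpha_M\to0$, and $F-F_0\to0$ uniformly on compact subsets of $S$.*

*Proof:* Appendix.

Define the width of the identified set by
$$w_M=\sup\{\|\bar\beta-\bar\beta_0\|:(\beta,a,G)\text{ is admissible and }G\in\mathcal G\}.$$
It is governed by the function
$$\gamma(y)=\int_0^1\ln\left|\frac{e^y+\Lambda_0(t)}{e^y-\Lambda_0(t)}\right|dt .$$
This is the convolution of the integrable function $\ln\coth(|y|/2)$ with a bounded density, so it is positive, bounded and uniformly continuous. For $d\in\mathbb R^k$ put $\gamma_d(y)=\sum_{\ell:\,x_\ell+d\in\mathcal X}\gamma(y-z_\ell)$, and let
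$$\gamma_+=\sup_y\sum_{\ell=0}^K\gamma(y-z_\ell),\qquad \gamma_-=\sup\;\min_{i\ne j}\;\min_{0\le u\le1}\gamma_{d_i}(t+u\beta_0'd_j).$$
The second supremum is over $t\in\mathbb R$ and over bases $d_1,\dots,d_k$ of $\mathbb R^k$ that consist of differences of points of $\mathcal X$. Clearly $0<\gamma_-\le\gamma_+<\infty$.

**THEOREM 2.** *Let Assumption 1 hold. Fix $\Lambda_0$ and $G_0$ as in Assumption 2, with $\int v^2dG_0<B$. For almost all $\beta_0$ with $1/R<\|\beta_0\|<R$, as $M\to\infty$,*
$$e^{-(\gamma_++o(1))M}\le w_M\le e^{-(\gamma_-+o(1))M}.$$

*Proof:* Appendix.

Neither exponent depends on $G_0$, $B$ or $R$. For a constant baseline hazard, and $s=e^y/\Lambda_0(1)\le1$,
$$\gamma(y)=(1+s)\ln(1+s)-(1-s)\ln(1-s)-2s\ln s,$$
and $\max\gamma=2\ln(1+\sqrt2)$. Two examples with a constant hazard indicate the magnitudes.

First, $\gamma\ge\ln4$ for $1/2\le s\le1$. If no two covariate values have a hazard ratio above 2, then $w_M\le4^{-M+o(M)}$.

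Second, let $\mathcal X=\{0,1\}^k$, so that $n=2^kM$ probabilities are observed. As $\beta_0\to0$, we have $\gamma_-\to2^{k-1}\max\gamma$ and $\gamma_+\to2^k\max\gamma$. For small effects the width therefore lies roughly between $(1+\sqrt2)^{-2n}$ and $(1+\sqrt2)^{-n}$. It is exponentially small in the total number of cells.

## 5 DURATION DEPENDENCE AND SCALE

### 5.1 The Baseline Hazard

By Lemma 2 and (4), the function $\varphi(y)-\sigma y$ is nearly periodic with each period $\zeta_\ell$. If two of the periods are incommensurable it must be nearly constant. Let $p_{\min}=\min_\ell p^0_{M,\ell}$, which does not depend on $M$.

**THEOREM 3.** *Let Assumptions 1–2 hold and fix $\tau\in(0,1)$, on which the constants may depend. Let $j$ maximize $|z_j|$, and suppose that $|z_\ell/z_j-p/q|\le q^{-2}$ for some $\ell$ and coprime integers $p$ and $q\ge1$. For every $\delta$-admissible candidate with $\delta+1/M\le c$, and $\sigma$ as in (4), there is a number $\mu$ such that*
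$$\max_{b_m\ge\tau}|\sigma a_m+\mu-\alpha_m|+\sup_{p_{\min}+\tau\le u\le1-\tau}|\sigma F^{-1}(u)+\mu-F_0^{-1}(u)|\le C(q\varepsilon+e^{-cq}).$$
*For almost all $\beta_0$ the left side is therefore $O(\Delta)$, where $\Delta=\varepsilon\ln^2(1/\varepsilon)$ and the implied constant depends on $\beta_0$.*

*Proof:* Appendix.

For admissible candidates $\Delta=O(e^{-cM})$. Apart from this error, only $\mu$ and $\sigma$ remain free. The first reflects the unit in which heterogeneity is measured. The second is Ridder's power transformation, which in the absence of a moment condition is present even with exact durations and continuous covariates.

### 5.2 Determining the Scale

The moment condition does not determine the scale with exponential accuracy. The proof of Theorem 2 produces admissible candidates with $G\in\mathcal G$ and $\|\beta\|-\|\beta_0\|\ge cM^{-4}$. However, any one of three familiar restrictions does.

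**COROLLARY 1.** *Let Assumptions 1–2 hold for a fixed true structure, with $\beta_0$ in the full-measure set of Theorem 3. Let $b_{m_1}<b_{m_2}$ be two endpoints that stay fixed as $M$ varies. Suppose that a $\delta$-admissible candidate satisfies one of the following conditions.*

*(i) $a_{m_2}-a_{m_1}=\alpha_{m_2}-\alpha_{m_1}$.*

*(ii) $F^{-1}(u)=F_0^{-1}(u)$ at two fixed points $u\in(p_{\min},1)$.*

*(iii) It reproduces within $\delta$ the probability of surviving $b_{m_2}$ for a group whose covariate switches exogenously from $x_0$ to $x_\ell$ at time $b_{m_1}$, where $z_\ell\neq0$.*

*Then $|\sigma-1|+\|\beta-\beta_0\|=O(\Delta)$ as $\delta+1/M\to0$.*

*Proof:* Appendix.

Condition (i) holds if the hazard is known to be constant on an initial stretch, in the spirit of Ridder and Woutersen (2003). Condition (ii) is the quantile normalization of Bierens (2008). Condition (iii) uses a time-varying covariate, as Honoré (1990) and Brinch (2008) do. Under (iii), duration dependence is separated from heterogeneity with exponential accuracy, with no moment or shape restriction on the candidates.

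## 6 ESTIMATION

### 6.1 The Minimax Rate

Consider $N$ independent observations. Let $\hat p_{m,\ell}$ be the fraction of those with $X=x_\ell$ who survive $b_m$, or zero if there are none. Let $(\tilde\beta,\tilde a,\tilde G)$ minimize, to within $1/N$,
$$\max_{m,\ell}|F_G(a_m+\beta'x_\ell)-\hat p_{m,\ell}|$$
over candidates with $G\in\mathcal G$. Since the truth is such a candidate, this estimator is $\delta_N$-admissible with $\delta_N=2\max|\hat p_{m,\ell}-p^0_{m,\ell}|+1/N$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E[\delta_N]\le CN^{-1/2}$, whatever $M$ is. Theorem 1 now gives the upper bound in the next result.

**THEOREM 4.** *Under Assumption 1, for all $N,M\ge1$,*
$$c\big(N^{-1/2}+e^{-CM}\big)\le\inf_{\hat b}\;\sup\;E\|\hat b-\bar\beta_0\|\le C\big(N^{-1/2}+e^{-cM}\big).$$
*The infimum is over all estimators and the supremum is over all structures satisfying Assumption 2. The upper bound is attained by $\tilde\beta/\|\tilde\beta\|$.*

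*Proof of the lower bound:* Appendix.

Hence the risk is $O(N^{-1/2})$ if $M\ge C\ln N$, and only if $M\ge c\ln N$ for large $N$.

### 6.2 Asymptotic Normality

Suppose that $z_1\ne0$, and let $\varrho=(z_2/z_1,\dots,z_k/z_1)'$. If $x_1,\dots,x_k$ are the unit vectors, these are the ratios of the coefficients. I will correct the first-stage estimator by estimating the two integrals in (3). In this subsection $(\beta,a,G)$, $F$ and $\zeta_\ell$ refer to the first stage, with the tildes omitted.

Fix any $\eta>0$ and put
$$t=a_M-\eta-\max_\ell\zeta_\ell,\qquad J=[\,t+\min_\ell\zeta_\ell-\eta,\;a_M\,].$$
Let $T_n$ be the Chebyshev polynomials, rescaled from $[-1,1]$ to $J$. For $\ell=1,\dots,k$ choose weights $\omega_{m,\ell}$, zero unless $a_m\in J$, that solve the linear program
$$\min\;\max_{0\le n\le M}2^{-n}\Big|\sum_m\omega_{m,\ell}T_n(a_m)-\int_t^{t+\zeta_\ell}T_n\Big|\quad\text{subject to}\quad\sum_m|\omega_{m,\ell}|\le2|\zeta_\ell|. \tag{6}$$

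**LEMMA 4.** *Let Assumptions 1–2 hold, and let the candidate be $\delta$-admissible with $\delta+1/M\le c$. If $f$ is analytic and bounded by 1 on the complex $r$-neighborhood of $J$, then*
$$\Big|\sum_m\omega_{m,\ell}f(a_m)-\int_t^{t+\zeta_\ell}f\Big|\le C(\delta^2+e^{-cM}),$$
*where the constants may depend on $r$ and $\eta$.*

*Proof:* Appendix.

For an array $u=(u_{m,\ell})$ write
$$\Psi_\ell(u)=\sum_m\omega_{m,1}(u_{m,\ell}-u_{m,0})-\sum_m\omega_{m,\ell}(u_{m,1}-u_{m,0}).$$
The estimator is
$$\hat\varrho_\ell=\frac{\zeta_\ell}{\zeta_1}+\frac{\Psi_\ell(\hat u)}{\zeta_1^2},\quad \ell=2,\dots,k,\qquad\text{where}\quad\hat u_{m,\ell}=\frac{\hat p_{m,\ell}-F(a_m+\zeta_\ell)}{F'(a_m+\zeta_\ell)} .$$

To describe its limit, let $\mathbb B_0,\dots,\mathbb B_k$ be independent Brownian bridges. Put $t_0=\alpha_M-\eta-\max_\ell z_\ell$ and
$$U_\ell(y)=\frac{\mathbb B_\ell(F_0(y+z_\ell))}{\sqrt{\pi_\ell}\,F_0'(y+z_\ell)},\qquad \xi_\ell=\frac1{z_1^2}\left[\int_{t_0}^{t_0+z_1}(U_\ell-U_0)-\int_{t_0}^{t_0+z_\ell}(U_1-U_0)\right].$$
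Let $\Sigma$ be the variance matrix of $(\xi_2,\dots,\xi_k)'$. Let $\hat\Sigma$ be the same matrix evaluated at the first-stage estimates and the sample frequencies of $X$.

**THEOREM 5.** *Let Assumptions 1–2 hold. The true structure may vary with $N$, provided that $|z_1|$ is bounded away from zero. There is a constant $C_0$, depending only on $A,B,R,\eta$ and the distribution of $X$, such that if $M\ge C_0\ln N$ then*
$$\sqrt N\,\hat\Sigma^{-1/2}(\hat\varrho-\varrho)\to N_{k-1}[0,I]\quad\text{in distribution.}$$

*Proof:* Appendix.

There is no upper bound on $M$ and no exceptional null set of coefficients. The heterogeneity may be continuous, discrete or absent. Because the truth may vary with $N$, the resulting confidence regions are uniformly valid.

## 7 CONCLUDING REMARKS

With finite-valued covariates the ICMPH model is not point identified. Under Assumptions 1–2, however, the loss of identification for the relative coefficients falls below the sampling error once the number of intervals exceeds a multiple of $\ln N$. Ordinary normal inference is then possible without a continuous covariate and without exact durations.

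Two questions remain open. I have not found the exact exponent in Theorem 2, where the bounds differ by a factor of about two in the second example of Section 4. Nor do I claim that $\hat\varrho$ is efficient, since it uses (3) at only one value of $t$.

## APPENDIX: Proofs

**Proof of Lemma 1.** Take $y=0$ and $r=1$. Let $\lambda=1/(2eh)\ge4$, $g(w)=f(w)e^{-\lambda w^2}$ and $\mu=\max_{[-1,1]}|g|\ge|f(0)|$. If $\mu\le e^{-\lambda/4}$ we are done, because $8e<22$. So suppose that $\mu>e^{-\lambda/4}$.

Consider the rectangle $|\operatorname{Re}w|\le1$, $0\le\operatorname{Im}w\le1/2$. The modulus of $g(w)e^{i\lambda w}$ is at most $\mu$ on its base and at most $e^{-\lambda/4}$ on its other sides. By the maximum principle, and the same argument below the real axis,
$$|g(w)|\le\mu e^{\lambda|\operatorname{Im}w|}\quad\text{for }|\operatorname{Re}w|\le1,\ |\operatorname{Im}w|\le1/2 .$$
Cauchy's estimate with radius $1/\lambda$ gives $|g'|\le e\lambda\mu$ on $[-3/4,3/4]$. The maximum $\mu$ is attained in $[-1/2,1/2]$, within $h$ of a point where $|g|\le\delta$. Hence $\mu\le\delta+e\lambda h\mu=\delta+\mu/2$. Q.E.D.

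**Proof of Lemma 2.** Rescaling the heterogeneity shifts $a$ and the argument of $F$ by the same amount, so assume that $a_M=0$. Since $|\alpha_M|\le\ln A$, (1) shows that two of the $p^0_{M,\ell}$ differ by at least $c$. For small $\delta$ the same is true of the $F(\zeta_\ell)$.

Let $f(s)=\int ve^{-sv}dG(v)$, so that $-F'(y)=e^yf(e^y)$. By the mean value theorem, $f(s_*)\ge c$ for some $s_*\in[e^{-Z},e^Z]$. The function $f$ is decreasing and log-convex, and $f(s)\le1/s$. For $s>s_*$, log-convexity gives
$$f(s)\ge f(s_*)\,[f(s_*)/f(s_*/2)]^{2(s-s_*)/s_*}.$$
Thus $f\ge c$ on $(0,e^Z]$. On the interval in (a) we therefore have $-F'\ge c$ and $1-F\ge c$. We also have $F\ge F_0(\ln A+Z)-\delta\ge F_0(\ln A+Z+1)$ there. By (1), $F$ maps the interval into $F_0([-C,C])$.

Since $F_0$ is bounded on $S$ and $|F_0'|\ge c$ on $[-C,C]$, the inverse function theorem extends $F_0^{-1}$ to a bounded analytic function on a complex $c$-neighborhood of $F_0([-C,C])$. Moreover, $|F'|\le C$ for $|\operatorname{Im}y|\le1$. This proves (a). The second claim of (b) follows because $F_0^{-1}$ is Lipschitz near $F_0([-C,C])$.

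Put $a_0=-\infty$. By (2), $F(a_{m-1})-F(a_m)\le C/M+2\delta$. Since $-F'\ge c$ on $[-W,0]$, the set $(a_{m-1},a_m)\cap[-W,0]$ has length at most $h$. This proves the first claim of (b).

Finally, $D_\ell$ is bounded and analytic on a $c$-neighborhood of $[-W,0]$, and $|D_\ell(a_m)|\le C\delta$ for $a_m\in[-W,0]$. Lemma 1 gives $|D_\ell|\le C(\delta+e^{-c/h})$ on $[-W+\eta,-\eta]$. Since $h\le C\max(\delta,1/M)$,
$$e^{-c/h}\le C\delta^2+e^{-c'M} \tag{7}$$
for some $c'>0$. This proves (c). Q.E.D.

**Proof of Lemma 3.** The set $\mathcal G$ is weakly compact. Pass to a subsequence along which $\beta,\beta_0,G,G_0$ converge, and use the same symbols for the limits. Let $L$ and $L_0$ be the limiting Laplace transforms. Both have derivative $-1$ at zero.

For small $s>0$ choose $m$ along the sequence such that $\Lambda_0(b_m)\to s$. Admissibility at $x_0$ gives $e^{a_m}\to\psi(s)=L^{-1}(L_0(s))$. Admissibility at $x_\ell$ then gives
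$$L(e^{\zeta_\ell}\psi(s))=L_0(e^{z_\ell}s).$$
As $s\downarrow0$ we have $\psi(s)/s\to1$, and comparing derivatives at zero yields $\zeta_\ell=z_\ell$. Hence $\beta=\beta_0$, and $\psi(e^{z_\ell}s)=e^{z_\ell}\psi(s)$ for small $s$. Since some $z_\ell\ne0$, iteration toward zero gives $\psi(s)=s$. Thus $L=L_0$ near zero, and hence everywhere.

Vitali's theorem gives the convergence of $F-F_0$ on $S$. Finally, $F(a_M)-F_0(\alpha_M)\to0$ and strict monotonicity imply $a_M-\alpha_M\to0$. Q.E.D.

**Proof of Theorem 2.** Fix $\beta_0$ satisfying (5). In this proof the constants may depend on the true structure.

*Upper bound.* Take any admissible candidate with $G\in\mathcal G$ for each $M$. By Lemma 3, $\beta\to\beta_0$ and $F\to F_0$ locally uniformly on $S$. Since $F(a_m)=F_0(\alpha_m)$, also $a_m-\alpha_m\to0$ uniformly over $b_m\ge1/n$, for each fixed $n$.

Let $\mathcal C$ be the set of zeros of $F_0'$ in $S$. It is discrete and contains no real point. By Rouché's theorem, for $y$ in a compact subset of $S\setminus\mathcal C$ and large $M$, the equation $F_0(w)=F(y)$ has a unique solution $w=\varphi(y)$ near $y$. This solution is analytic, agrees with $F_0^{-1}\circ F$ at real points, and tends to $y$ uniformly.

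Fix $t$ and a basis $d_1,\dots,d_k$ as in the definition of $\gamma_-$. For $d=d_i$ put
$$D(y)=\varphi(y+\beta'd)-\varphi(y)-\beta_0'd .$$
It vanishes at $a_m+\zeta_\ell$ whenever $x_\ell+d\in\mathcal X$. These zeros are distinct, because $\varphi$ maps them to the distinct points $\alpha_m+z_\ell$.

Let $S'$ be $S$ with $\mathcal C$ and $\mathcal C-\beta_0'd$ removed, and let $I$ be a compact real interval. Exhaust $S'$ by increasing, relatively compact domains $\Omega_n$ that contain $I$ and all points $\ln\Lambda_0(s)+z_\ell$ with $1/n\le s\le1$. Let $g_n$ be the Green function of $\Omega_n$. The Green functions of an exhaustion increase to that of the union, and deleting a discrete closed set does not change a Green function (Ransford, 1995, Sections 3.6 and 4.4). Since $y\mapsto e^y$ maps $S$ onto a half-plane, it follows that
$$g_n(y,y')\uparrow\ln\coth(|y-y'|/2)\quad\text{for real }y,y'.$$

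For large $M$, $D$ is analytic and $|D|\le1$ on $\Omega_n$. The maximum principle gives $\ln|D(y)|\le-\sum g_n(y,y')$, where the sum is over zeros $y'\in\Omega_n$. Passing to the limit in the Riemann sums,
$$\limsup_{M\to\infty}\frac1M\ln\max_I|D|\le-\min_{y\in I}\sum_{\ell:\,x_\ell+d\in\mathcal X}\int_{1/n}^1\min\{n,\,g_n(y,\ln\Lambda_0(s)+z_\ell)\}\,ds .$$
By monotone convergence and Dini's theorem, the right side tends to $-\min_I\gamma_d$ as $n\to\infty$.

Identity (3) holds with $d_i,d_j$ in place of $x_\ell,x_j$. It bounds $|(\beta'd_i)(\beta_0'd_j)-(\beta'd_j)(\beta_0'd_i)|$ by integrals of two such functions $D$. Let the intervals $I$ shrink to the limiting ranges of integration. Since $\beta\to\beta_0$, the distance $\|\bar\beta-\bar\beta_0\|$ is at most a constant times the largest of these determinants. Taking the supremum over $t$ and the basis gives the upper bound.

*Lower bound.* Fix $\iota>0$. Choose $\beta_1$ such that $\beta_1-\beta_0$ is orthogonal to $\beta_0$ and has length $e^{-(\gamma_++\iota)M}$. For large $M$ I will construct an admissible candidate with $G\in\mathcal G$ and direction $\bar\beta_1$. Since $\iota$ is arbitrary, this suffices.

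*Step 1: a mixing distribution with a thick tail.* Let $\chi=1-M^{-4}$ and $\kappa=\chi/\Gamma(1-\chi)\sim M^{-4}$. Define
$$\nu(v)=\kappa v^{-1-\chi}\ \text{ for }0<v\le M^3,\qquad \nu(v)=(4\kappa/\chi)M^{3(4-\chi)}v^{-5}\ \text{ for }v>M^3 .$$
This is the Lévy density of the $\chi$-stable subordinator, with its mass beyond $M^3$ redistributed over $(M^3,\infty)$. Hence $\psi(s)=\int(1-e^{-sv})\nu(v)dv$ satisfies
$$|\psi(s)-s^\chi|\le e^{-sM^3}. \tag{8}$$
Direct integration gives $\mu_1=\int v\nu(v)dv\to1$ and $\mu_2=\int v^2\nu(v)dv=O(1/M)$.

Let $Y$ be the driftless subordinator with Lévy density $\nu$, and let $V\sim G_0$ be independent of it. The distribution $G_1$ of $Y(V)$ has Laplace transform $L_1=L_0\circ\psi$, where $L_0$ is that of $G_0$. Its mean is $\mu_1$ and its second moment is $\mu_2+\mu_1^2E[V^2]$.

Let $Y_1$ be the part of $Y$ made of jumps of size at most 1. Since $E[Y_1(V)]\le\mu_1$, there is a constant $v_0$ such that the event $\{1/v_0\le V\le v_0,\ Y_1(V)\le v_0\}$ has probability at least $c$. The larger jumps arrive independently, at rate $\kappa/\chi\to0$, and $\nu(v)\ge\kappa v^{-5}$ for $v\ge1$. Considering the case of exactly one larger jump, we obtain
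$$dG_1(v)\ge cM^{-4}v^{-5}\,dv\quad\text{on }[v_1,\infty),\qquad v_1=v_0+1. \tag{9}$$

*Step 2: an exact correction.* Index the pairs $(m,\ell)$ by $i$. Put $y_i=\alpha_m+\beta_1'x_\ell$ and $s_i=e^{y_i/\chi}\in[c/M,C]$. By (5), the $y_i$ are at least $M^{-4}/2$ apart. Since $L_0$ is Lipschitz, (8) shows that $u_i=p^0_i-L_1(s_i)$ satisfies $|u_i|\le Ce^{-(\gamma_++\iota)M}$. Define
$$Q(s)=\sum_iu_i\frac{Q_0(s)\Pi_i(s)}{Q_0(s_i)\Pi_i(s_i)},\qquad Q_0(s)=\frac{s^3e^{-v_1s}}{(1+s)^5},\qquad\Pi_i(s)=\prod_{j\ne i}\frac{s-s_j}{s+s_j}.$$
Then $Q(s_i)=u_i$. The function $e^{v_1s}Q(s)$ is rational, is $O(|s|^{-2})$ at infinity, and has only negative poles. So $Q$ is the Laplace transform of a real, continuous, exponentially decaying function $q$ supported in $[v_1,\infty)$. The triple zero of $Q$ at the origin gives $\int v^nq(v)dv=0$ for $n=0,1,2$.

Because $\chi<1$,
$$-\ln|\Pi_i(s_i)|\le\sum_{j\ne i}\ln\coth(|y_i-y_j|/2).$$
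For each $\ell$, the terms are values at the points $b_m$ of a unimodal function on $[0,1]$ with integral $\gamma(y_i-\beta_1'x_\ell)$. Their sum is at most $M$ times this integral plus the two largest terms, which are $O(\ln M)$. Therefore $|\Pi_i(s_i)|\ge e^{-(\gamma_++o(1))M}$, uniformly in $i$.

On the imaginary axis each of the $O(M)$ factors of $\Pi_i$ has modulus 1, and its $n$-th derivative is $O(M^n)$. So the first five derivatives of $\Pi_i$ are $O(M^{10})$ there. On the same axis $Q_0$ and its first five derivatives are $O((1+|s|)^{-2})$. Also $1/Q_0(s_i)=O(M^3)$. Fourier inversion now gives
$$v^5|q(v)|\le\frac1{2\pi}\int_{\operatorname{Re}s=0}|Q^{(5)}(s)|\,|ds|\le CM^{14}e^{-(\iota-o(1))M}.$$

*Step 3: the candidate.* By the last bound and (9), $dG_2=dG_1+q\,dv$ is a probability distribution for large $M$. It has the same first two moments as $G_1$, and its Laplace transform equals $p_i^0$ at $s_i$. Let $G$ be $G_2$ rescaled to mean 1. Its second moment tends to $E[V^2]<B$, so $G\in\mathcal G$ for large $M$. Together with
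$$\beta=\beta_1/\chi,\qquad a_m=\alpha_m/\chi+\ln\mu_1, \tag{10}$$
it forms the required admissible candidate. Q.E.D.

**Proof of Theorem 3.** It suffices to bound the second term, for every $\tau$. Indeed, let $i$ minimize $z_i$. For $b_m\ge\tau$ the number $u=F(a_m+\zeta_i)$ lies in $[p_{\min}+\tau',1-\tau']$ for a constant $\tau'>0$. Evaluating the second term at this $u$, with $\min(\tau,\tau')$ in place of $\tau$, and using (4), bounds the first term.

Normalize $a_M=0$, and put $\eta=\tau/4$ and $P=|\zeta_j|\in[c,Z]$. Apply Lemma 2 with a constant $W\ge3Z+2$, and let $I=[-W+\eta,-\eta]$. For small $\varepsilon$, part (c) gives $\varphi(y-P)\le\varphi(y)-|z_j|/2$ whenever $y$ and $y-P$ lie in $I$. Also $\varphi(0)\le\ln A+1$. Hence
$$\varphi(-W+1)\le\ln A+1-\tfrac12|z_j|\lfloor(W-2)/Z\rfloor .$$
Choose $W$ so that the right side is at most $\ln\tau$. By (1), $F(-W+1)\ge1-\tau$. Since $|F'|\le1$ and $F(\max_\ell\zeta_\ell)\le p_{\min}+\tau/2$, all the points $F^{-1}(u)$ in question lie in $[-W+1,\;\max_\ell\zeta_\ell-2\eta]$. It remains to show that $g(y)=\varphi(y)-\sigma y$ is nearly constant there.

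By Lemma 2(c) and (4),
$$|g(y+\zeta_i)-g(y)|\le C\varepsilon\quad\text{for }y\in I\text{ and all }i. \tag{11}$$
In particular, the values of $g$ at two points of $I$ that are congruent modulo $P$ differ by at most $C\varepsilon$.

Let $\rho=z_\ell/z_j$ and $t=-2Z-1$, and put $\mu=g(t)$. Let $y_n\in[t,t+P)$ be congruent to $t+n\rho\zeta_j$. By (4), $|\zeta_\ell-\rho\zeta_j|\le C\varepsilon$. Since $g$ is Lipschitz, (11) gives $|g(y_{n+1})-g(y_n)|\le C\varepsilon$. So $|g-\mu|\le Cq\varepsilon$ at every point of $I$ congruent to one of $y_0,\dots,y_{q-1}$.

For $n<q$ we have $|n\rho-np/q|\le1/q$, and $np/q$ runs through all multiples of $1/q$ modulo 1. Hence every real number is within $2Z/q$ of a point congruent to one of these $y_n$. Lemma 1, applied to $g-\mu$ with a small fixed radius, gives
$$|g-\mu|\le C(q\varepsilon+e^{-cq})\quad\text{on }[-W+1,-2\eta].$$
If $q$ is too small for Lemma 1 to apply, this bound is trivial. One more use of (11) extends it to $\max_\ell\zeta_\ell-2\eta$.

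For the last claim, take $x_\ell$ linearly independent of $x_j$. For almost all $\beta_0$ there is a $c_1>0$ such that $|q\rho-p|\ge c_1q^{-2}$ for all integers $p$ and $q\ge1$. By Dirichlet's theorem, for each integer $n$ there are coprime $p,q$ with $q\le n$ and $|q\rho-p|\le1/n$. Then $q\ge\sqrt{c_1n}$. Take $n$ to be a large multiple of $\ln^2(1/\varepsilon)$. Q.E.D.

**Proof of Corollary 1.** In cases (i) and (ii), subtract the bounds of Theorem 3 at the two points to get $\sigma=1+O(\Delta)$.

In case (iii) write $z=z_\ell$, $\Lambda_i=\Lambda_0(b_{m_i})$ for $i=1,2$, and $\Lambda_*=\Lambda_1+e^z(\Lambda_2-\Lambda_1)$. The probability in question is $F_0(\ln\Lambda_*)\in(p_{\min},1)$. Theorem 3 and (4) give $f(1/\sigma)=O(\Delta)$, where
$$f(s)=\Lambda_1^s+(e^z\Lambda_2)^s-(e^z\Lambda_1)^s-\Lambda_*^s .$$
The pairs $\{\Lambda_1,e^z\Lambda_2\}$ and $\{e^z\Lambda_1,\Lambda_*\}$ differ and have equal sums, so one lies strictly inside the other. By Descartes' rule for exponential sums, $f$ has at most two real zeros, counted with multiplicity. These are 0 and 1. Since $1/\sigma$ stays in a compact subset of $(0,\infty)$, it follows that $\sigma=1+O(\Delta)$.

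In all three cases (4) gives the bound on $\beta$. Q.E.D.

**Proof of the lower bound in Theorem 4.** Let $\lambda_0=1$ and let $G_0$ be the point mass at 1. For two unit vectors $\beta_0$ at distance $N^{-1/2}$, the Kullback–Leibler divergence between the samples is bounded, even with exact durations. Le Cam's two-point inequality gives the bound $cN^{-1/2}$.

Next fix a $\beta_0$ with $1/R<\|\beta_0\|<R$ that satisfies (5), and take the candidate (10) with $\iota=1$. Interpolate $e^{a_m}=\mu_1b_m^{1/\chi}$ linearly, starting from zero. The slopes tend to 1 uniformly. So for $M$ at least some integer $M_0$, the candidate is itself a structure satisfying Assumption 2. It generates the same distribution of the data, and its direction differs from $\bar\beta_0$ by at least $ce^{-CM}$. Any estimator has risk at least half this distance at one of the two structures.

For $M<M_0$ use the pair constructed for $MM_0$ intervals, which refine the given ones. Q.E.D.

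**Proof of Lemma 4.** The length of $J$ is between $2\eta$ and $2\eta+2Z$. By Lemma 2(b), every point of $J$ is within $h$ of some $a_m\in J$. By the minimax theorem, the value of (6) is
$$\max_P\Big\{\int_t^{t+\zeta_\ell}P-2|\zeta_\ell|\max_{a_m\in J}|P(a_m)|\Big\},$$
where $P=\sum_{n\le M}c_nT_n$ ranges over the polynomials with $\sum2^n|c_n|\le1$. Such a $P$ is bounded by 1 inside the Bernstein ellipse of $J$ with parameter 2, which contains the $\eta/4$-neighborhood of $J$. The range of integration is at distance at least $\eta$ from the ends of $J$. Lemma 1 therefore gives $|P|\le2\max|P(a_m)|+e^{-c/h}$ on that range, so the value of (6) is at most $Ze^{-c/h}$.

The quadrature error for $T_n$ is thus at most $2^nZe^{-c/h}$ if $n\le M$. It is at most $3Z$ for every $n$. The Chebyshev coefficients of $f$ are bounded by $Ce^{-cn}$. Split the Chebyshev series at a small multiple of $1/h$, which is less than $M$. The total error is at most $Ce^{-c/h}$, and (7) completes the proof. Q.E.D.

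**Proof of Theorem 5.** By compactness it suffices to consider subsequences along which $\beta_0$, $\alpha_M$ and $G_0$ converge. Recall that $\delta_N=O_p(N^{-1/2})$, so the conclusions of Lemma 3 hold in probability. Apply Lemma 2 with $W=2Z+2\eta$. Together the two lemmas give $a_m-\alpha_m=o_p(1)$ and
$$F'(a_m+\zeta_\ell)/F_0'(\alpha_m+z_\ell)=1+o_p(1).$$
Here and below, remainders are uniform over $a_m\in J$.

Put $u^0_{m,\ell}=(\hat p_{m,\ell}-p^0_{m,\ell})/F_0'(\alpha_m+z_\ell)$. A Taylor expansion of $F_0^{-1}$ gives
$$\varphi(a_m+\zeta_\ell)-\alpha_m-z_\ell=\frac{F(a_m+\zeta_\ell)-p^0_{m,\ell}}{F_0'(\alpha_m+z_\ell)}+O(\delta_N^2)=u^0_{m,\ell}-\hat u_{m,\ell}+o_p(N^{-1/2}).$$
Subtracting the same relation for $\ell=0$ gives an expansion of $D_\ell(a_m)$.

Now apply Lemma 4 to the two integrals in (3), with $j=1$. Choose $C_0$ so that the term $e^{-cM}$ in that lemma is $o(N^{-1/2})$. Since the weights have bounded absolute sums,
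$$\zeta_\ell z_1-\zeta_1z_\ell=\Psi_\ell(u^0)-\Psi_\ell(\hat u)+o_p(N^{-1/2}).$$
Both $\Psi_\ell$ terms are $O_p(N^{-1/2})$, and $\zeta_1-z_1=o_p(1)$. Dividing by $\zeta_1z_1$ yields
$$\hat\varrho_\ell-\varrho_\ell=\Psi_\ell(u^0)/z_1^2+o_p(N^{-1/2}). \tag{12}$$

Given the covariates, the $\hat p_{m,\ell}$ are distributed as independent uniform empirical distribution functions, one for each $\ell$, evaluated at the points $p^0_{m,\ell}$. By Donsker's theorem and the Skorokhod representation, we may assume that the corresponding empirical processes converge uniformly, almost surely. Then $\sqrt N\,u^0_{m,\ell}=U_\ell(a_m)+o_p(1)$, with $U_\ell$ evaluated at the limiting structure.

Consider the signed measure with masses $\omega_{m,\ell}$ at the points $a_m$. It has bounded total variation and, with probability tending to one, support in a fixed compact interval. By Lemma 4, its integral of any polynomial converges in probability to the integral of that polynomial from $t_0$ to $t_0+z_\ell$. By the Weierstrass theorem the same holds for the continuous sample paths of $U_0,\dots,U_k$, even though the weights depend on the data. Hence (12) gives $\sqrt N(\hat\varrho-\varrho)\to N_{k-1}[0,\Sigma]$.

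Each $\xi_\ell$ contains the nondegenerate term $z_1^{-2}\int_{t_0}^{t_0+z_1}U_\ell$, which is independent of all other terms in $\xi_2,\dots,\xi_k$. So $\Sigma$ is nonsingular. It is continuous in $(\beta_0,\alpha_M,G_0,\pi)$, and therefore $\hat\Sigma\to\Sigma$ in probability by Lemma 3. Q.E.D.
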